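# Economic Model Predictive Control Against Several Online Baselines: When Two Baselines Are as Hard as the Clairvoyant Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baseline-improved economic model predictive control (EMPC) certifies that the closed-loop cost is asymptotically no worse than that of one reference trajectory revealed online. Operators usually have several references and do not know which will be best. We determine when the certificate extends to several baselines. The systems considered are nonlinear and time-varying, with compact input sets, bounded continuous costs, recurrent forecast information, and a one-baseline guarantee with a uniform constant. We show that a deterministic controller can asymptotically match the best of any finite number of baselines if and only if it can match the average cost of two. When the input set is finite, whatever the state space, this is possible only if some causal policy stays within a constant of the clairvoyant optimum. For any input set, and even with randomization, the same condition is necessary and sufficient for a bounded excess over two baselines on every time window. For convex systems or randomized controllers with perfect $N$-step forecasts, the excess over the best of $K$ baselines after $T$ steps can be kept to $O(\sqrt{(T/N)\log K}+\log K)$. A battery example shows that the square-root term cannot be improved. The results apply to microgrids with demand charges.

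## 1. Introduction

Performance guarantees for EMPC are usually comparisons with a reference. The reference is an optimal steady state or periodic orbit in [2], and an arbitrary trajectory known in advance in [3]. Ghosh, Khurram, Cortes-Aguirre, Kleissl and Martínez [1] observed that neither is available in microgrid (MG) dispatch, where forecasts cover a day and bills cover a month. They obtained the guarantee against one baseline that is known only up to the present time.

A single baseline with the same initial state can be matched by copying it. The operator's real difficulty is that there are several, and the best one is not known beforehand. The case study of [1] illustrates this. Of its six references, the cheapest under perfect forecasts is the most expensive under imperfect ones. Even the request to be no worse than both an operator's rule and standard EMPC involves two baselines. It is therefore natural to ask for which systems the guarantee of [1] extends from one baseline to several.

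Online learning supplies sufficient conditions. Randomized exponential weights combine several algorithms under bounded switching costs [4,5], and later work treats time intervals and changing predictors [6,7]. Recent control results give regret bounds against policy classes by tracking counterfactual trajectories [8], or by using the structure of storage [9]. Lower bounds are known for particular prediction games. Deterministic binary prediction has linear regret [10], and regret measured on every interval carries a logarithmic penalty [6,11]. These works do not characterize the control systems for which a guarantee against two baselines exists.

The closest structural results come from automata theory. For Büchi and parity automata, a player who can match two runs built online can match every run chosen in hindsight [12,13]. Boker and Lehtinen [14] extended this to several quantitative objectives and posed the limit-average case as a question. Those games have finitely many states, and the player moves before the competing runs. Here the state space is arbitrary, and the controller sees the baselines' inputs before it acts. The analogous statement is false for convex systems. We show that finiteness of the *input* set suffices to make it true.

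## 2. Contributions

The following results hold under Assumptions 1–3 below.

1. For systems with finitely many inputs, a deterministic controller can asymptotically match two baselines, or even their average, only if the clairvoyant optimum can be matched up to a constant (Theorem 1).
2. For all systems and all controllers, a bounded excess over two baselines on every window is possible exactly when the clairvoyant optimum can be matched up to a constant. Otherwise the excess grows at least logarithmically (Theorem 2).
3. Matching the average of two baselines suffices to match the best of $K$ deterministically. The excess is of order $\sqrt{G\log K}+\log K$, where $G$ is the gap between the best baseline and the clairvoyant optimum (Theorem 3). With perfect $N$-step forecasts, $G$ can be replaced by $O(T/N+1)$ (Corollary 1).
4. We classify an MG with two demand charges, under conditions met by the tariff of [1], and prove a matching lower bound for a battery (Propositions 2–4).

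Section 3 fixes notation. Section 4 contains the model and the general results. Section 5 treats MG dispatch, Section 6 gives an analytical case study, and Section 7 concludes.

## 3. Notations

We write $a^+=\max(a,0)$. The cost of a trajectory over times $s,\dots,t-1$ is $J_{[s,t)}$, and $J_T=J_{[0,T)}$. A superscript identifies the trajectory, and costs without a superscript belong to the controller. Expectation is denoted by $\mathbb E$.

## 4. Problem formulation

### 4.1 System description

The exogenous information at time $t$ is $z(t)$. It may contain a clock, measurements, and perfect or imperfect forecasts. It satisfies $z(0)=z_0$ and $z(t+1)\in S(z(t))$, where each $S(z)$ is nonempty. A finite or infinite sequence obeying this inclusion is a *scenario*. Unless stated otherwise, scenarios start at $z_0$.

The plant is

$$x(t+1)=f(x(t),u(t),z(t))\in\mathcal X,\qquad u(t)\in\mathcal U(x(t),z(t)),\qquad x(0)=x_0, \tag{1}$$

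with stage cost $l(x,u,z)$. The nonempty sets $\mathcal U(x,z)\subseteq\mathcal U$ encode the hard constraints.

A *baseline* is any admissible trajectory of (1) under the same scenario. A *play* is a scenario together with the baselines. At time $t$, a *controller* sees the play up to and including time $t$, and then chooses an admissible $u(t)$. A *policy* is a deterministic controller that uses no baselines. For randomized controllers, the play is fixed independently of the random draws.

The guarantee of [1], required for $K$ baselines at once, is

$$\limsup_{T\to\infty}\frac{J_T-J^k_T}{T}\le0,\qquad k=1,\dots,K,\quad\text{on every play.} \tag{2}$$

**Assumption 1 (Regularity).** The set $\mathcal U$ is a compact metric space, and $|l|\le c$. From every plant and information state, the admissible input sequences for a scenario of length $T$ form a closed subset of $\mathcal U^T$, on which the cost is continuous.

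**Assumption 2 (Recurrence of the information).** There is $H$ such that for every $L\ge1$ there is an integer $L'\in[L,L+H]$ with the following property. Every scenario $z(0),\dots,z(L-1)$ has a continuation with $z(L')=z_0$.

**Assumption 3 (Uniform one-baseline guarantee).** There is $D>0$ with the following property. For all $x,y\in\mathcal X$ and every information state, some deterministic causal rule starts at $x$, observes any admissible trajectory from $y$, and pays at most $D$ more than that trajectory over every initial time interval.

We say that such a rule *shadows* the observed trajectory.

**Remark 1 (Scope of the assumptions).** For finite $\mathcal U$, Assumption 1 only requires bounded costs. Assumption 2 holds when $z(t)$ consists of a periodic clock and the next $N$ values of data that range freely over a fixed set.

Assumption 3 is the finite-time conclusion of [1], with a constant that is uniform over initial conditions and references. Whenever the EMPC of [1] has such a constant, it can serve as the shadowing rule. Copying the observed input also works for uniformly contractive plants with bounded $\mathcal X$, Lipschitz costs and state-independent input constraints.

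**Remark 2 (Compactness).** A deterministic controller assigns an input to each finite play. By Assumption 1 and Tychonoff's theorem, these controllers form a compact space, on which the cost of any given finite play is continuous. A family of upper bounds on such costs can therefore be met by one controller as soon as every finite subfamily can.

### 4.2 Three classes of systems

Let $J^*_T$ be the *clairvoyant optimum*, the least cost of an admissible trajectory from $x_0$ for $z(0),\dots,z(T-1)$. Define

$$R_*(T)=\min\sup\,(J_T-J_T^*),\qquad M_n(T)=\min\sup\Big(J_T-\frac1n\sum_{k=1}^nJ^k_T\Big).$$

The first minimum is over policies and the second is over deterministic controllers. The suprema are over plays. Both minima are attained by Remark 2, and $M_n\le R_*$. Put

$$\Lambda=2D+2cH.$$

Take any admissible trajectory, with gap $G(t)=J_t-J_t^*$, and let $s\le t$. Following an optimal trajectory until time $s$ and then shadowing the given one yields

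$$J^*_t\le J^*_s+J_{[s,t)}+D,\qquad\text{and hence}\qquad 0\le G(s)\le G(t)+D. \tag{3}$$

**Lemma 1 (Repetition).** *Let $F$ be $R_*$ or $M_n$, and suppose that $F(L)>\Lambda$ for some $L$. There are $\gamma>0$ and $C$ such that every policy, respectively every deterministic controller, has an infinite play on which the corresponding excess is at least $\gamma T-C$ for all $T$.*

**Proof.** Fix the controller and a number $\rho$ with $\Lambda<\rho<F(L)$. We build the play in blocks of length $L'$, each starting at $z_0$. The comparators are the $n$ baselines when $F=M_n$, and one unobserved trajectory when $F=R_*$.

Suppose the earlier blocks are fixed. For $F=M_n$, define an auxiliary controller for the $L$-step problem from $x_0$ as follows. Given auxiliary baselines, it lets the true baselines shadow them and feeds the true baselines to the true controller. It then shadows the true controller. For $F=R_*$, the auxiliary policy just shadows the true policy. Once the scenario has been chosen, the comparator shadows its clairvoyant optimum.

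Some play gives the auxiliary controller an excess above $\rho$. The auxiliary controller pays at most $D$ more than the true one. Each true comparator pays at most $D$ more than its auxiliary counterpart. The true excess over these $L$ steps therefore exceeds $\rho-2D$.

Returning the information to $z_0$ reduces the excess by at most $2cH$. Each block thus contributes at least $\rho-\Lambda$, and the excess at time $T$ is at least $(\rho-\Lambda)\lfloor T/L'\rfloor-2cL'$. For $F=R_*$, the claim follows because the comparator costs at least $J_T^*$. ∎

**Proposition 1 (Three classes).** *Under Assumptions 1–3, exactly one of the following holds.*

- ***Class I:*** *$R_*(T)\le\Lambda$ for all $T$.*
- ***Class II:*** *$\liminf_T R_*(T)/T>0$, and $M_2(T)\le\Lambda$ for all $T$.*
- ***Class III:*** *$\liminf_T M_2(T)/T>0$.*

*In Class I, a single policy satisfies $J_T-J_T^*\le\Lambda+D$ for all $T$. In Classes I and II, $M_{2^d}(T)\le\Lambda$ for all $T$ and all $d\ge1$.*

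**Proof.** The classification follows from Lemma 1 and $M_2\le R_*$.

In Class I, (3) shows that an optimal policy for the horizon $T_0$ has gap at most $\Lambda+D$ at all times $T\le T_0$. Remark 2 gives one policy for all times.

The last claim uses composition of strategies, as in [12]. Place $2^d$ baselines at the leaves of a binary tree. At each internal node, simulate an optimal controller for $M_2(T)$, with the two children as its baselines. Each node costs at most the average of its children plus $M_2(T)$. Applying the inputs of the root gives $M_{2^d}(T)\le d\Lambda$. Since $M_{2^d}$ is bounded, Lemma 1 improves the bound to $\Lambda$. ∎

Outside Class I, a fixed finite set of scenarios exposes every policy. For a set $\mathcal V$ of scenarios, a *policy on $\mathcal V$* is a causal assignment of admissible input sequences to its elements. Its cost on $v\in\mathcal V$ is written $J^\pi(v)$.

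**Lemma 2 (Test scenarios).** *Suppose that the system is not in Class I, and let $\Gamma>0$. There is a finite set $\mathcal V$ of scenarios of a common length $L'$, each of which can be followed by $z_0$, with the following property. For every policy $\pi$ on $\mathcal V$, from any initial state, there is $v^*\in\mathcal V$ such that from every state some policy $e$ on $\mathcal V$ satisfies*

$$J^e(v^*)\le J^\pi(v^*)-\Gamma .$$

**Proof.** Choose $L$ with $R_*(L)>\Lambda+\Gamma$. By Remark 2, there are finitely many scenarios of length $L$ such that every policy from $x_0$ has gap above $\Lambda+\Gamma$ on one of them. Extend them to length $L'$ by Assumption 2, and call the resulting set $\mathcal V$.

Given $\pi$, let $v^*$ be such a scenario for the policy that shadows $\pi$ from $x_0$, defined arbitrarily off $\mathcal V$. On the first $L$ steps of $v^*$, the policy $\pi$ pays more than $J^*_L+\Lambda+\Gamma-D$.

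Let $e$ shadow the $L$-step clairvoyant trajectory of $v^*$ while the information agrees with $v^*$, and use any admissible inputs afterwards. On the first $L$ steps of $v^*$ it pays at most $J_L^*+D$. The remaining steps change the difference by at most $2cH$. ∎

### 4.3 Systems with finitely many inputs

**Theorem 1 (Two baselines are as hard as the clairvoyant optimum).** *Let Assumptions 1–3 hold and let $\mathcal U$ be finite. Then Class II does not occur, and the following are equivalent.*

1. *A deterministic controller satisfies (2) for $K=2$.*
2. *A deterministic controller satisfies $\limsup_T\frac1T\big(J_T-\frac12(J_T^1+J_T^2)\big)\le0$ on every play.*
3. *A policy satisfies $J_T\le J_T^*+\Lambda+D$ for all scenarios and all $T$.*

The proof lets a small fraction of many baselines deviate from a policy that is optimal for a random scenario. The controller must answer deviations of every size, but it has only finitely many answers within a block. An answer that serves two very different sizes will improve on the optimal policy.

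**Proof.** Clearly 3 implies 1, and 1 implies 2. By Lemma 1, statement 2 excludes Class III. By Proposition 1, Class I gives statement 3. It remains to exclude Class II, so suppose that the system belongs to it.

*Constants.* Take $\mathcal V$ from Lemma 2 with $\Gamma=D+1$. Put

$$\nu=|\mathcal V|,\qquad A=2cL'+D,\qquad Q=|\mathcal U|^{\nu L'}.$$

From any state there are at most $Q$ policies on $\mathcal V$. Choose a power of two $\mu\ge\max(2,2\nu A)$. Set $n=\mu^Q$ and $\varepsilon_j=\mu^{-j}$ for $j=0,\dots,Q$. Each $n\varepsilon_j$ is a positive integer.

*A finite game.* Fix $B\ge1$, and restrict the scenarios to concatenations of $B$ elements of $\mathcal V$. For $x\in\mathcal X$ and $\mathbf y\in\mathcal X^n$, let $\Phi_b(x;\mathbf y)$ be the minimax excess over the average of $n$ baselines during blocks $b,\dots,B-1$. Here the controller starts block $b$ at $x$, and the baselines start it at $\mathbf y$. Thus $\Phi_B=0$.

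From each initial position this is a finite game of perfect information. Backward induction gives a controller strategy such that, for every play of block $b$,

$$\text{excess in block }b+\Phi_{b+1}(\text{end states})\le\Phi_b(x;\mathbf y). \tag{4}$$

If $\mathbf y$ and $\mathbf y'$ differ in at most $r$ coordinates, then

$$|\Phi_b(x;\mathbf y)-\Phi_b(x;\mathbf y')|\le rD/n. \tag{5}$$

To see this, consider a controller facing baselines from $\mathbf y'$. It can replace the differing ones by their shadows from $\mathbf y$, and then use the optimal strategy for $\mathbf y$. The replacement raises the average baseline cost by at most $rD/n$. Symmetry gives (5).

Write $\Psi_b(x,y)=\Phi_b(x;y,\dots,y)$. By Proposition 1,

$$\Psi_0(x_0,x_0)\le M_n(BL')\le\Lambda. \tag{6}$$

*Construction of a competing policy.* Draw the $B$ blocks independently and uniformly from $\mathcal V$. Let $\pi$ be a policy from $x_0$ with the least expected total cost. We define another policy $\sigma$ from $x_0$, one block at a time.

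Condition on the blocks before block $b$. Suppose that $\sigma$ is then at $x$ and $\pi$ is at $y$. Within block $b$, $\pi$ acts as a policy on $\mathcal V$. Lemma 2 gives a scenario $v^*$ and a policy $e$ from $y$.

For each $j$, start all $n$ baselines at $y$. Let $n\varepsilon_j$ of them follow $e$, and let the others follow $\pi$. These baselines are causal functions of the scenario. The response of the strategy in (4) is therefore a policy $\sigma_j$ on $\mathcal V$ from $x$.

There are $Q+1$ indices, so $\sigma_i=\sigma_j$ for some $i<j$. Let $\sigma$ use this common policy in block $b$.

*Gain in one block.* Let $x(v)$ and $y(v)$ be the end states of $\sigma$ and $\pi$ when block $b$ is $v$. With costs taken over this block, define

$$\Delta_b(v)=J^\pi(v)-J^\sigma(v)+\Psi_b(x,y)-\Psi_{b+1}(x(v),y(v)).$$

For both $\varepsilon=\varepsilon_i$ and $\varepsilon=\varepsilon_j$, inequalities (4) and (5) give

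$$J^\sigma(v)-(1-\varepsilon)J^\pi(v)-\varepsilon J^e(v)+\Psi_{b+1}(x(v),y(v))-\varepsilon D\le\Psi_b(x,y).$$

Equivalently,

$$\Delta_b(v)\ge\varepsilon\big(J^\pi(v)-J^e(v)-D\big).$$

Taking $\varepsilon=\varepsilon_i$ at $v^*$ gives $\Delta_b(v^*)\ge\varepsilon_i$. Taking $\varepsilon=\varepsilon_j$ elsewhere gives $\Delta_b(v)\ge-A\varepsilon_j$. Since $\varepsilon_j\le\varepsilon_i/\mu$,

$$\frac1\nu\sum_{v\in\mathcal V}\Delta_b(v)\ge\frac{\varepsilon_i}{\nu}-A\varepsilon_j\ge\frac{\varepsilon_i}{2\nu}\ge\frac1{2\nu n}.$$

*Contradiction.* Sum over the blocks and take expectations. The terms in $\Psi$ telescope, so

$$\frac{B}{2\nu n}\le\mathbb E\big[J^\pi_{BL'}-J^\sigma_{BL'}\big]+\Psi_0(x_0,x_0)\le\Lambda .$$

The last step uses the optimality of $\pi$ and (6). Neither $\nu$ nor $n$ depends on $B$, so this fails for large $B$. ∎

### 4.4 Guarantees on every window

A bill covers a window of time, so an operator may want the comparison to hold on every window. For a possibly randomized controller with two baselines, let

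$$W(T)=\sup\big(\mathbb E J_{[s,t)}-J^k_{[s,t)}\big).$$

The supremum is over plays, $k\in\{1,2\}$, and $0\le s\le t\le T$. The function $W$ is nonnegative and nondecreasing.

**Theorem 2 (Uniform guarantees against two baselines).** *Let Assumptions 1–3 hold, with any input set. In Class I, some policy has $W(T)\le\Lambda+2D$ for all $T$. In Classes II and III, there is $\alpha>0$ such that every controller, randomized or not, has $W(T)\ge\alpha\ln T$ for all sufficiently large $T$.*

**Proof.** In Class I, use the policy of Proposition 1, with gap $G$. Applying (3) to baseline $k$ gives

$$J_{[s,t)}=G(t)-G(s)+J_t^*-J_s^*\le\Lambda+2D+J^k_{[s,t)}.$$

Otherwise, take $\mathcal V$ from Lemma 2 with $\Gamma=1$, and put $\nu=|\mathcal V|$. Fix $r\ge1$, and call $r$ consecutive blocks a *stage*. Draw $\nu^r$ stages, with all blocks independent and uniform in $\mathcal V$. The total length is $T_r=r\nu^rL'$. Let baseline 1 be a policy $\pi$ with the least expected cost, which exists by Remark 2.

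At the start of each stage, define a target $(v_1,\dots,v_r)$ recursively. The element $v_i$ is the scenario that Lemma 2 assigns to the behavior of $\pi$ in block $i$, given the past and the blocks $v_1,\dots,v_{i-1}$. In block $i$, baseline 2 uses the corresponding policy $e$ from its own current state.

Call a stage a *hit* if it equals its target. Each stage is a hit with conditional probability $\nu^{-r}$, so the number $h$ of hits has mean one.

On a hit, baseline 2 pays at least $r$ less than $\pi$. The other stages form at most $h+1$ intervals. For each fixed scenario, compare the controller with baseline 2 on the hits and with baseline 1 on these intervals. Averaging over the controller's own draws gives

$$\mathbb EJ_{T_r}-J^\pi_{T_r}\le(h+1)W(T_r)+h\big(W(T_r)-r\big).$$

Now average over scenarios. Both baselines are causal, so the controller together with its baselines is a randomized policy. The left side therefore has nonnegative mean. Hence $0\le3W(T_r)-r$. Since $\ln T_r=O(r)$ and $W$ is nondecreasing, the claim follows. ∎

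**Remark 3 (Consequence for terminal ingredients).** The argument of [1] rests on an inequality $V(t+1)-V(t)\le l^r(t)-l(t)$, where $l^r(t)$ is the baseline's stage cost. If $V$ is uniformly bounded, summation bounds the excess on every window. Outside Class I, no choice of terminal ingredients can therefore give such bounded functions for two arbitrary baselines at once.

A single such inequality, with $l^r$ replaced by the *average* stage cost of two baselines, is weaker. It bounds $M_2$, and by the next theorem this is all that is needed for (2).

### 4.5 Matching the best of several baselines

Call the system *convex* if, for every finite scenario, the admissible input sequences from $x_0$ form a convex subset of a Euclidean space and $J_T$ is convex on it. Averaging the inputs of two baselines then gives $M_2\le0$. A convex system is thus never in Class III.

For a play with $K\ge2$ baselines, put $G_T=\min_kJ_T^k-J_T^*$ and

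$$\mathcal B_T=22\sqrt{D\,G_T\ln K}+40D\ln K .$$

**Theorem 3 (From the average of two to the best of $K$).** *Let Assumptions 1–3 hold. Each of the following bounds is achieved by one controller on all plays and for all $T$.*

1. *For every system, a randomized controller achieves $\mathbb EJ_T\le\min_kJ_T^k+\mathcal B_T$.*
2. *For convex systems, a deterministic controller achieves $J_T\le\min_kJ_T^k+\mathcal B_T$.*
3. *In Classes I and II, a deterministic controller achieves $J_T\le\min_kJ_T^k+\mathcal B_T+\Lambda+2D$.*

*For every $K\ge2$, a deterministic controller satisfying (2) exists if and only if the system is not in Class III.*

Part 1 uses exponential weights with few switches, following [4,5]. We apply it to each baseline's gap from the hindsight optimum, rather than to its cost.

**Proof.** *A pathwise inequality.* Define

$$g_k(t)=\max_{s\le t}(J_s^k-J_s^*),\qquad \delta_k(t)=g_k(t+1)-g_k(t),\qquad m(t)=\min_kg_k(t).$$

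The value $g_k(t+1)$ is known at time $t$, and $0\le\delta_k(t)\le2c$. By (3), $J_t^k-J_t^*$ lies in $[g_k(t)-D,\,g_k(t)]$.

Consider a trajectory that shadows baseline $k(t)$ and restarts the shadowing rule whenever this index changes. On a maximal interval $[s,t)$ with constant index $k$, its cost is at most

$$J^k_{[s,t)}+D\le J_t^*-J_s^*+g_k(t)-g_k(s)+2D.$$

If $[0,T)$ consists of $I_T$ such intervals, then

$$J_T\le J_T^*+\sum_{t<T}\delta_{k(t)}(t)+2D\,I_T. \tag{7}$$

*Part 1.* Let $r(t)$ be the least integer $r\ge0$ with $m(t+1)\le4^rD\ln K$. Set

$$\eta_t=2^{-r(t)}/D,\qquad p_k(t)\propto\exp\big(-\eta_tg_k(t+1)\big),\qquad \sum_kp_k(t)=1.$$

Let $\theta_0=1$ and $\theta_t=\frac12\sum_k|p_k(t)-p_k(t-1)|$. By maximal coupling, draw $k(t)$ with law $p(t)$ so that it differs from $k(t-1)$ with probability $\theta_t$. The expectation of the right side of (7) is

$$J_T^*+\sum_{t<T}\Big(\sum_kp_k(t)\delta_k(t)+2D\theta_t\Big). \tag{8}$$

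The index $r(t)$ is nondecreasing. Consider a maximal interval $[s,s')\subseteq[0,T)$ on which $r(t)=r$ and $\eta_t=\eta$. Put $Z_t=\sum_ke^{-\eta g_k(t)}$. Since $Z_t/Z_{t+1}=\sum_kp_k(t)e^{\eta\delta_k(t)}$, Jensen's inequality gives

$$\sum_kp_k(t)\delta_k(t)\le\eta^{-1}\ln(Z_t/Z_{t+1}).$$

For $s<t<s'$, both $p_k(t-1)$ and $p_k(t)$ are at least $e^{-\eta g_k(t+1)}/Z_t$. Hence

$$\theta_t\le1-Z_{t+1}/Z_t\le\ln(Z_t/Z_{t+1}).$$

Also $\theta_s\le1$. With $\Delta m=m(s')-m(s)$, we have $\ln(Z_s/Z_{s'})\le\ln K+\eta\Delta m$ and $\Delta m\le4^rD\ln K$. The contribution of this interval to (8) is therefore at most

$$(\eta^{-1}+2D)(\ln K+\eta\Delta m)+2D\le\Delta m+(3\cdot2^r+5)D\ln K,$$

where we used $2\le3\ln K$.

Let $\bar r=r(T-1)$. Summing over $r\le\bar r$ gives at most $m(T)+11\cdot2^{\bar r}D\ln K$. By the definition of $\bar r$,

$$2^{\bar r}\le1+2\sqrt{m(T)/(D\ln K)}.$$

Since $m(T)\le G_T+D$, expression (8) is at most

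$$\min_kJ_T^k+D+11D\ln K+22\sqrt{D(G_T+D)\ln K}\le\min_kJ_T^k+\mathcal B_T.$$

*Part 2.* Apply the expected input of the controller in part 1. This input is causal. The resulting sequence is a finite convex combination of admissible sequences, so it is admissible, and Jensen's inequality bounds its cost.

*Part 3.* Fix a horizon $T_0$, and choose a power of two $n\ge2K(c+D)T_0/D$. Simulate $n$ trajectories of the kind in (7). At time $t$, assign $n_k(t)$ of them to baseline $k$, where the integers $n_k(t)$ sum to $n$ and satisfy $|n_k(t)-np_k(t)|\le1$. This requires changing at most $n\theta_t+K$ assignments.

Average (7) over these trajectories. For $T\le T_0$, their mean cost exceeds (8) by at most $2K(c+D)T/n\le D$.

By Proposition 1, a deterministic controller has excess at most $\Lambda$ over the mean of any $n$ baselines at time $T_0$. We claim that its excess at each earlier time $T$ is at most $\Lambda+D$. Extend the scenario to length $T_0$. From time $T$ on, let every baseline shadow the trajectory that is optimal for the remaining scenario from the controller's state $x(T)$. Each baseline then pays at most $D$ more than the controller on $[T,T_0)$, which proves the claim.

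Feeding the $n$ simulated trajectories to this controller gives the stated bound for all $T\le T_0$. Remark 2 gives one controller for all $T$.

Finally, $G_T\le2cT$, so part 3 implies (2). In Class III, Lemma 1 gives a play on which the excess over the average of two baselines grows linearly. Then (2) fails for at least one of them. For $K>2$, repeat one of the two baselines. ∎

The forecast horizon improves this rate. Say that forecasts are *perfect over $N$ steps* if $z(t)$ determines the dynamics, constraints and costs at times $t,\dots,t+N-1$.

**Corollary 1 (Effect of the prediction horizon).** *Let Assumptions 1–3 hold, with forecasts that are perfect over $N$ steps. A randomized controller, or a deterministic one if the system is convex, achieves for all $T$*

$$\mathbb EJ_T-\min_kJ_T^k\le22D\sqrt{(\lceil T/N\rceil+1)\ln(K+1)}+40D\ln(K+1).$$

*Its excess over $J_T^*$ is at most the same quantity plus $(\lceil T/N\rceil+1)D$.*

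**Proof.** Add one further baseline. Every $N$ steps, it solves the $N$-step EMPC problem without terminal ingredients and applies the whole solution.

Shadowing the clairvoyant trajectory is feasible in each of these problems. The gap of the new baseline at time $jN$ is therefore at most $jD$. By (3), its gap at time $T$ is at most $(\lceil T/N\rceil+1)D$. Apply Theorem 3 to the $K+1$ baselines. ∎

## 5. Application to optimal MG dispatch

### 5.1 MG model

We use the model of [1], with powers expressed as energy per step and with billing periods of a fixed whole number of days. The usable stored energy is $x_1\in[0,E]$. The battery input is $u\in[-P,P]\cap[-x_1,E-x_1]$, and the next stored energy is $x_1+u$.

The net load $w\in[-\bar w,\bar w]$ and the energy price $p$ are known $N$ steps ahead. The price ranges over a fixed subset of $[0,\bar p]$. The grid import is $y=w+u$, and grid limits are inactive. The indicator $\beta(t)$ equals one in on-peak hours.

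As in [1,15], the states $x_2,x_3\in[0,\bar w+P]$ record the running maxima of $y$ and $\beta y$. They are reset to zero after each billing period. With the loss coefficient $\kappa\in(0,1)$, the stage cost is

$$l=p\,(y+\kappa|u|)+R_{\rm NC}(y-x_2)^++R_{\rm OP}(\beta y-x_3)^+ .$$

Its sum over a billing period is the bill. In the *quantized* MG, the quantities $E$, $P$, $x_1$ and $u$ are multiples of a fixed quantum.

**Proposition 2 (Satisfaction of the assumptions).** *Both MG models satisfy Assumptions 1–3 with*

$$D=\bar pE+(R_{\rm NC}+R_{\rm OP})(E+\bar w+P).$$

*The continuous MG is convex, and the quantized MG has finitely many inputs.*

**Proof.** Assumption 1 is immediate, and Assumption 2 follows from Remark 1. In the continuous model the constraints are linear. The cost $J_T$ is a nonnegative combination of affine terms, absolute values and maxima, so it is convex.

To shadow a trajectory with inputs $u^r$, project $u^r$ onto the admissible input interval. The result $u$ lies between $0$ and $u^r$, and it respects the quantization. The distance $|x_1-x_1^r|$ decreases by exactly $|u-u^r|$ at each step. Hence $\sum_t|u-u^r|\le E$.

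The losses do not increase, and the energy charges increase by at most $\bar pE$. In each billing period, the increase in each running peak exceeds the baseline's by at most the largest $|u-u^r|$ in that period, plus the initial difference of the running peaks. This initial difference is at most $\bar w+P$, and it occurs only in the first period. Summing gives $D$. ∎

### 5.2 Classification under demand charges

Let $\tau\ge N$ be the number of steps in a whole number of days. Let $\tau_{\rm off}$ of these steps be off-peak and $\tau_{\rm on}$ be on-peak, with the first step of each day off-peak.

**Proposition 3 (Class of the MG).** *Suppose that the price is a constant $p$, that a billing period has at least $3\tau$ steps, and that*

$$E/\tau_{\rm off}\le\min(P,\bar w),\qquad 4\kappa p\,\tau_{\rm off}<R_{\rm NC},\qquad \tau_{\rm on}R_{\rm NC}\le\tau_{\rm off}R_{\rm OP}.$$

*Then the continuous MG is in Class II. The quantized MG is in Class III whenever $E/(2\tau_{\rm off})$ is a multiple of the quantum.*

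**Proof.** By convexity and Theorem 1, it suffices to show that $R_*$ is unbounded. We have

$$\sum_{t<T}p(y+\kappa|u|)=p\sum_{t<T}w+p(1+\kappa)\big(x_1(T)-x_1(0)\big)+2\kappa p\sum_{t<T}(-u)^+ .$$

The first term is common to all trajectories, and the second is bounded. We may therefore count the cost of a period as its demand charges plus $2\kappa p$ times the energy discharged.

In every period after the first, divide the first $3\tau$ steps into three stretches of length $\tau$. At off-peak steps, the net load is $-E/\tau_{\rm off}$ in the first stretch and $E/\tau_{\rm off}$ in the second. In the third it is either $0$ (case A) or $E/\tau_{\rm off}$ (case B). All other net loads are zero.

Put $\rho=R_{\rm NC}/\tau_{\rm off}$. A clairvoyant trajectory fills the battery in the first stretch without importing. It then discharges uniformly over the loaded steps. It pays $2\kappa pE$ in case A and $\rho E/2+2\kappa pE$ in case B.

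A policy chooses its import $y_0$ at the first step of the second stretch before the case is revealed. Let $h\ge h'\ge0$ be its final overall and on-peak maxima, and put $I=\tau_{\rm off}h+\tau_{\rm on}h'$. Its demand charges are at least $\rho I$, and it imports at most $I$ in each stretch.

If $y_0\ge E/(4\tau)$, choose case A. The policy discharges at least $E-I$, and $I\ge E/(4\tau)$. Its excess is at least $(\rho-2\kappa p)E/(4\tau)$.

Otherwise choose case B. The total import over the two loaded stretches is at least $E$, so $h\ge E/(2\tau)$. This import is also at most $2I-(h-y_0)$. Hence $I-E/2\ge E/(8\tau)$. The policy discharges at least $2E-2I$, so its excess is at least $(\rho-4\kappa p)(I-E/2)$.

Every such period thus adds at least $(\rho-4\kappa p)E/(8\tau)>0$ to the excess. ∎

**Remark 4 (The tariff of [1]).** The parameters in [1] give $N=\tau=96$, $\tau_{\rm off}=76$, $\tau_{\rm on}=20$, $E=1500$ kWh, $P=175$ kWh per step, $\kappa=0.1$ and $p=0.1$. In the present units, $R_{\rm NC}=97.92$ and $R_{\rm OP}=76.76$. The inequalities in Proposition 3 hold as soon as the net load may range over $\pm79$ kW.

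With continuous battery power, (2) is then achievable deterministically for every $K$, but a uniform bound on all windows is not. With a quantum as in Proposition 3, however small, no deterministic controller achieves (2) for two baselines.

## 6. Case study

An arbitrage example shows that the dependence on $T$, $N$ and $K$ in Corollary 1 cannot be improved in general. Write $\kappa_\pm=1\pm\kappa$. Take $w\equiv0$, no demand charges, $P\ge E$ and $x_1(0)=0$. Let prices range over $[0,\kappa_+/\kappa_-]$, with initial forecast $(1/\kappa_+,1,\dots,1)$. Proposition 2 gives $D=E\kappa_+/\kappa_-$.

**Proposition 4 (Matching lower bounds).** *Let $B=\lfloor T/(N+2)\rfloor$ and $d=\lfloor\log_2K\rfloor$, with $1\le d\le B$. For every controller, randomized or not, there is a play with*

$$\mathbb EJ_T-\min_kJ_T^k\ge\tfrac14\kappa E\sqrt{Bd}.$$

*If the inputs are restricted to $\{0,\pm E\}$, then $M_2(T)\ge\frac12\kappa EB$. In both statements the baselines can be taken to be causal policies.*

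**Proof.** Use $B$ rounds of $N+2$ steps, followed by zero prices. Each round has a sign $\xi\in\{-1,1\}$ and the following prices.

| Step | $0$ | $1,\dots,N-1$ | $N$ | $N+1$ |
|---|---|---|---|---|
| $\xi=1$ | $1/\kappa_+$ | $1$ | $1$ | $\kappa_+/\kappa_-$ |
| $\xi=-1$ | $1/\kappa_+$ | $1$ | $\kappa_-/\kappa_+$ | $\kappa_+/\kappa_-$ |

The sign is not visible at step $0$.

For $\lambda\in[\kappa_-p,\kappa_+p]$ we have $p(u+\kappa|u|)\ge\lambda u$. Use $\lambda=1$ at step $0$, $\lambda=1+\kappa\xi$ at steps $1,\dots,N$, and $\lambda=\kappa_+$ at step $N+1$. If $s_j$ is the stored energy before step $j$, the cost of the round is at least

$$-s_0-\kappa\xi s_1-\kappa(1-\xi)s_{N+1}+\kappa_+s_{N+2}\ \ge\ s_{N+2}-s_0-\kappa E+\kappa\xi(E-s_1).$$

Summing over the rounds, and using $x_1(0)=0$, gives

$$J_T\ge-\kappa EB+\kappa\sum_{\text{rounds}}\xi\,(E-s_1). \tag{9}$$

Consider two rules for a round. The first buys $E$ at step $0$ and sells it at step $N+1$, at cost $-\kappa E$. The second buys $E$ at step $N$ only if $\xi=-1$, and then sells it, at cost $-\kappa E+\kappa E\xi$.

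Divide the rounds into $d$ groups, each of size at least $\lfloor B/d\rfloor\ge B/(2d)$. Take one baseline for each choice of a rule in each group, with repetitions if $K>2^d$.

Draw the signs independently and uniformly. In each round, $s_1$ is independent of $\xi$, so (9) gives $\mathbb EJ_T\ge-\kappa EB$. If $S_i$ is the sum of the signs in group $i$, then

$$\mathbb E\min_kJ_T^k=-\kappa EB-\frac{\kappa E}{2}\sum_{i=1}^d\mathbb E|S_i| .$$

A sum $S$ of $n$ independent uniform signs satisfies $\mathbb E|S|\ge\sqrt{n/2}$ [16]. The expected excess is therefore at least $\frac14\kappa E\sqrt{Bd}$, and some choice of signs attains this value.

For the second statement, use the two rules as the two baselines. Against a deterministic controller, choose $\xi=1$ when $s_1=0$ and $\xi=-1$ when $s_1=E$. By (9), the excess over the average baseline is at least $\kappa\sum\xi(E/2-s_1)=\frac12\kappa EB$. ∎

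For fixed $\kappa$ and $2\le K\le2^B$, the minimax excess for this battery with continuous inputs is thus of order $E\sqrt{(T/N)\log K}$. With full-charge and full-discharge inputs only, the deterministic minimax excess is of order $ET/N$ already for two baselines. By Corollary 1's added EMPC baseline, this is also the order of the excess over the clairvoyant optimum.

## 7. Conclusions and future work

Under Assumptions 1–3, the online-baseline guarantee of EMPC extends deterministically to several baselines exactly when the average of two can be matched. Convex systems always allow this. Systems with finitely many inputs allow it only when the limited forecast costs at most a constant relative to the clairvoyant optimum. The same restrictive condition governs uniform guarantees on every window, for all systems and all controllers.

The results are worst-case statements, and three limitations remain. The proof of Theorem 1 gives no useful estimate of the unavoidable average excess. The controller in part 3 of Theorem 3 is obtained by compactness, whereas those in parts 1 and 2 are explicit. With demand charges, the constant $D$ exceeds the largest possible demand charges of one period, so the upper bounds are informative only over many billing periods.

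Future work could quantify the loss in terms of the actuator resolution, and classify plants that combine continuous and discrete inputs.
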